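# A note on rank-based estimation of monotone tail functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The exponent measure of a random vector can be estimated from ranks or, if the marginal distributions are known, from the standardized observations. We compare the two estimators on arbitrary monotone failure sets and, more generally, on bounded non-negative monotone integrands supported in a tail region. A second order condition is assumed, but no differentiability. In dimension two, the covariance inequality that Bücher proved for rectangles holds for all these integrands. In dimension $d\ge3$, the use of ranks multiplies the asymptotic variance by at most $(d-1)^2/\{4(d-2)\}$, and this constant is optimal. Hence ranks never increase the asymptotic variance of such a functional if and only if $d\le3$. Without smoothness, these statements refer to weak limit points, which need not be centered or Gaussian.

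*Keywords and Phrases:* asymptotic variance, exponent measure, monotone failure set, rank-based inference, tail copula

*AMS Subject Classification:* Primary 62G32; secondary 62G20

## 1 Introduction

Let $X_1,\dots,X_n$ be independent and identically distributed random vectors in $\mathbb R^d$, $d\ge2$, with copula $C$ and continuous marginal cdfs $F_1,\dots,F_d$. Put $U_{ij}=F_j(X_{ij})$, and let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$. We consider lower tails; upper tails are covered by a change of sign. The standard domain of attraction condition is that, as $t\to\infty$,

$$\mu_t:=t\Pr(tU_1\in\cdot)\to\mu\quad\text{vaguely on }E=[0,\infty]^d\setminus\{(\infty,\dots,\infty)\}.\tag{1.1}$$

The exponent measure $\mu$ has the spectral representation

$$\mu f:=\int f\,d\mu=\mathbb E\int_0^\infty f(r/Z)\,dr,\tag{1.2}$$

where $Z\ge0$ is a random vector with $\mathbb EZ_j=1$ and $\sum_jZ_j=d$. Operations on vectors are coordinatewise, and $r/0=\infty$. Conversely, every $Z\ge0$ with unit means defines an exponent measure; see de Haan and Ferreira (2006, Chapter 6). The tail copula is $\Lambda(x)=\mu([0,x])=\mathbb E\min_jx_jZ_j$.

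Rectangles $[0,x]$ describe the event that all components are extreme. Many failure events, such as a large aggregate loss, have a different shape; see Drees and de Haan (2015). They are usually monotone, in that a failure remains a failure when a component becomes more extreme. We therefore consider the class $\mathcal M$ of Borel functions $f:[0,\infty]^d\to[0,\infty)$ that are non-increasing in each argument and vanish on $(T,\infty]^d$ for some $T<\infty$. Such functions are bounded. For $k=k_n\to\infty$ with $k=o(n)$, the estimators of $\mu f$ based on known marginals and on ranks are

$$\tilde\mu_nf=\frac1k\sum_{i=1}^nf(nU_i/k),\qquad \hat\mu_nf=\frac1k\sum_{i=1}^nf(R_i/k).$$

Their normalized errors are denoted by

$$\mathbb B_n(f)=\sqrt k(\tilde\mu_nf-\mu f),\qquad \mathbb G_n(f)=\sqrt k(\hat\mu_nf-\mu f).$$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\mu)$. Let $\mathbb B$ be the centered Gaussian process on $L^2(\mu)$ with $\operatorname{Cov}\{\mathbb B(f),\mathbb B(h)\}=\langle f,h\rangle$. The processes $W_j(s)=\mathbb B(\mathbb I\{u_j\le s\})$ are Brownian motions. For $f=\mathbb I_{[0,x]}$, under a second order condition and if $\Lambda$ has continuous partial derivatives $\dot\Lambda_j$, the two errors converge weakly to $\mathbb B(f)$ and to

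$$\mathbb G(f)=\mathbb B(f)-\sum_{j=1}^d\dot\Lambda_j(x)W_j(x_j).\tag{1.3}$$

For results of this type see Huang (1992); Schmidt and Stadtmüller (2006); Einmahl et al. (2012); Bücher and Dette (2013). Limits without differentiability are studied in Bücher et al. (2014).

Bücher (2014) proved that $\operatorname{Cov}\{\mathbb G(f),\mathbb G(h)\}\le\operatorname{Cov}\{\mathbb B(f),\mathbb B(h)\}$ if $d=2$, the functions $f$ and $h$ are indicators of rectangles, and $\Lambda$ has continuous partial derivatives. This is the tail analogue of an inequality of Genest and Segers (2010) for left-tail decreasing bivariate copulas. The latter authors also treat the independence copula in higher dimensions, and they explain why their termwise proof does not extend to general $d>2$. Packham and Schmidt (2010) and Aistleitner et al. (2012) integrate pointwise inequalities of this kind to obtain variance reduction for Latin hypercube sampling, under smoothness and dependence conditions on the copula. Bücher and Krali (2026) find a variance reduction by ranks for the causal tail coefficient.

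This note determines how far the advantage of ranks extends over the whole class $\mathcal M$ and over all exponent measures. The answer depends on the dimension. For $d=2$ the full covariance inequality holds. For $d=3$ it fails, even for rectangles, but the variance inequality still holds for every $f\in\mathcal M$. For $d\ge4$ the variance inequality fails too, and we find the exact worst-case ratio. These bounds cannot be obtained by integrating an inequality for rectangles: a monotone function is in general not a mixture of rectangles, and for $d\ge3$ there is no such inequality to integrate.

Section 2 contains the second order condition, the main theorem and its proof. It ends with some consequences and a calculation for the Clayton model.

## 2 Main result

We first deal with the approximation error in (1.1). Let $\Phi$ be the set of maps $\varphi(u)=(\varphi_1(u_1),\dots,\varphi_d(u_d))$ such that each $\varphi_j:[0,\infty]\to[0,\infty]$ is continuous and non-decreasing, with $|\varphi_j(s)-s|\le(1+s)/2$ for $s<\infty$. Our second order condition on $f\in\mathcal M$ is

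$$\sup_{\varphi\in\Phi}\sqrt k\,\big|\mu_{n/k}(f\circ\varphi)-\mu(f\circ\varphi)\big|\to0.\tag{2.1}$$

If $f=\mathbb I_{[0,x]}$, then $f\circ\varphi$ is zero or equals $\mathbb I_{[0,y]}$ with $y\le2x+1$. In that case (2.1) follows from the usual condition that $\sqrt k\{(n/k)C(ky/n)-\Lambda(y)\}\to0$ locally uniformly in $y$. The same is true for finite sums and finite unions of bounded rectangles. The usual condition holds whenever $k$ grows slowly enough.

Define

$$c_2=1,\qquad c_d=\frac{(d-1)^2}{4(d-2)}\quad(d\ge3),$$

so that $c_3=1$, $c_4=9/8$ and $c_5=4/3$.

**Theorem 2.1.** *Suppose that (1.1) holds and that $f,h\in\mathcal M$ satisfy (2.1). Then $(\mathbb B_n(f),\mathbb B_n(h))\rightsquigarrow(\mathbb B(f),\mathbb B(h))$, and $(\mathbb G_n(f),\mathbb G_n(h))$ is tight. Every weak limit point $(\mathbb G(f),\mathbb G(h))$ is square integrable and satisfies a) and b).*

*a) If $d=2$, then*
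$$\operatorname{Cov}\{\mathbb G(f),\mathbb G(h)\}\le\operatorname{Cov}\{\mathbb B(f),\mathbb B(h)\}.$$

*b) For every $d\ge2$,*
$$\operatorname{Var}\mathbb G(f)\le c_d\operatorname{Var}\mathbb B(f).$$

*c) Both statements are optimal over the class of all exponent measures. The constant $c_d$ cannot be lowered, even if $f$ is restricted to indicator functions, or to finite sums of indicators of rectangles. For $d\ge3$, the inequality in a) fails for indicators of rectangles, even if its right-hand side is multiplied by an arbitrary constant.*

*Proof.* Step 1 proves a) and b) for a convex set of influence functions. Steps 2 and 3 show that every limit point is a Lipschitz function of $\mathbb B$ whose increments are controlled by this set. Step 4 deduces a) and b), and Step 5 proves c).

**Step 1: two inequalities in $L^2(\mu)$.** By (1.2), $\mu$ is concentrated on $E_0=E\cap(0,\infty]^d$. For $0<s<\infty$, let $\kappa_{j,s}$ be the law of $sZ_j/Z$ under the probability measure $Z_j\,d\Pr$. It is concentrated on $\{u_j=s\}$, and the restriction of $\mu$ to $\{u_j<\infty\}$ equals $\int_0^\infty\kappa_{j,s}\,ds$. Thus

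$$P_ja(u)=\kappa_{j,u_j}(a)\ \text{ if }u_j<\infty,\qquad P_ja(u)=0\ \text{ if }u_j=\infty,$$

defines an orthogonal projection in $L^2(\mu)$. We also regard $P_ja$ as a function of $u_j$ alone.

A *splitting* of $f$ is a decomposition $f=f_1+\dots+f_d$ on $E_0$ into non-negative Borel functions such that $r\mapsto f_j(ru)$ is non-increasing for all $u$ and $j$. Put

$$\mathcal K(f)=\Big\{f-\sum_{j=1}^dP_jf_j:\ (f_j)\text{ is a splitting of }f\Big\}.$$

This set is convex. By the definition of $\kappa_{j,s}$, each $g_j=P_jf_j$ is non-increasing. Hence $0\le g_j(s)\le\min(\|f\|_\infty,\mu f/s)$. By Helly's selection theorem and dominated convergence, $\mathcal K(f)$ is relatively compact in $L^2(\mu)$. We claim that, for all $\psi\in\mathcal K(f)$ and $\chi\in\mathcal K(h)$,

$$\langle\psi,\chi\rangle\le\langle f,h\rangle\ \text{ if }d=2,\qquad\qquad\|\psi\|^2\le c_d\|f\|^2\ \text{ for all }d.\tag{2.2}$$

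Let $d=2$, and write $g_j=P_jf_j$ and $g_j'=P_jh_j$. Then $\langle g_j,g_j'\rangle=\langle g_j,h_j\rangle\le\langle g_j,h\rangle$. On the line $\{u_1=s\}$, both $f$ and $g_2'$ are non-increasing functions of $u_2$. Chebyshev's association inequality gives

$$\langle g_1,g_2'\rangle\le\int_0^\infty\kappa_{1,s}(f)\,\kappa_{1,s}(g_2')\,ds\le\int_0^\infty\kappa_{1,s}(fg_2')\,ds\le\langle f,g_2'\rangle.$$

Likewise $\langle g_2,g_1'\rangle\le\langle f,g_1'\rangle$. Adding the four bounds yields

$$\langle g_1+g_2,g_1'+g_2'\rangle\le\langle g_1+g_2,h\rangle+\langle f,g_1'+g_2'\rangle,$$

which is the first claim.

For the second claim put $S=\sum_jg_j$ and $m=\min_jg_j$. Monotonicity of $f$ is used through the inequality

$$\int(g_j-f_j)\,m\,\mathbb I\{f\le g_j\}\,d\mu\le\int(f_j-g_j)_+(S-g_j)\,d\mu.\tag{2.3}$$

To prove it, fix $s<\infty$ and let $\gamma=g_j(s)$. Suppose that $u_j=u_j'=s$ and $f(u)>\gamma\ge f(u')$. Then $u_l'>u_l$ for some $l\ne j$, so

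$$m(u')\le g_l(u_l')\le g_l(u_l)\le(S-g_j)(u).$$

Let $\theta=\sup\{m(u'):u'_j=s,\ f(u')\le\gamma\}$, with $\sup\emptyset=0$. Since $\kappa_{j,s}(f_j)=\gamma$ and $f_j\le f$,

$$\begin{aligned}\int(\gamma-f_j)\,m\,\mathbb I\{f\le\gamma\}\,d\kappa_{j,s}&\le\theta\int(\gamma-f_j)_+\,d\kappa_{j,s}=\theta\int(f_j-\gamma)_+\,d\kappa_{j,s}\\&\le\int(f_j-\gamma)_+(S-g_j)\,d\kappa_{j,s}.\end{aligned}$$

Integration over $s$ gives (2.3), because on $\{u_j=\infty\}$ the left integrand vanishes and the right one is non-negative.

Now define

$$Q=(f-S)^2+(d-1)\sum_jg_j(f_j-g_j)+2\sum_j\Big[(f_j-g_j)_+(S-g_j)-(g_j-f_j)\,m\,\mathbb I\{f\le g_j\}\Big].$$

By (2.3) and $\langle g_j,f_j-g_j\rangle=0$, we have $\|f-S\|^2\le\int Q\,d\mu$. It therefore suffices to show that $Q\le c_df^2$ for arbitrary non-negative numbers $f_j,g_j$ with $\sum_jf_j=f$. For fixed $f$ and $g_1,\dots,g_d$, the expression $Q$ is convex in $(f_1,\dots,f_d)$. By this and symmetry we may assume that $f_1=f$ and $f_2=\dots=f_d=0$. Write $S'=\sum_{j\ge2}g_j$, and note that

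$$V:=(d-1)\sum_{j\ge2}g_j^2-S'^2=\sum_{2\le j<l}(g_j-g_l)^2\ge0.$$

*Case 1: $f>g_1$.* Drop the terms containing $m$, which are non-positive. The terms in $(f-g_1)S'$ cancel, and we obtain

$$Q\le(f-g_1)^2+(d-1)g_1(f-g_1)-V\le(f-g_1)\{f+(d-2)g_1\}\le c_df^2.$$

The last step is clear for $d=2$. For $d\ge3$ it holds because the numbers $(d-2)(f-g_1)$ and $f+(d-2)g_1$ have sum $(d-1)f$.

In the remaining cases $\delta=g_1-f\ge0$, and

$$Q=(\delta+S')^2-(d-1)\Big(g_1\delta+\sum_{j\ge2}g_j^2\Big)-2m\Big(\delta+\sum_{j\ge2}g_j\mathbb I\{g_j\ge f\}\Big).$$

*Case 2: $f\le m$.* All indicators equal one. Let $m'=\min(\delta,g_2,\dots,g_d)$. Since $m'\le m$ and $\delta\le g_1$,

$$Q\le(\delta+S'-m')^2-(d-1)\Big(\delta^2+\sum_{j\ge2}g_j^2\Big).$$

This is non-positive by the Cauchy–Schwarz inequality, as $\delta+S'-m'$ is a sum of $d-1$ of the numbers $\delta,g_2,\dots,g_d$.

*Case 3: $m<f\le g_1$.* We may assume that $m=g_d$. Using $V\ge\sum_{j=2}^{d-1}(g_j-m)^2$, we get

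$$Q\le-(d-2)\delta^2-(d-1)f\delta+\sum_{j=2}^{d-1}\Big[2\delta g_j-(g_j-m)^2-2mg_j\mathbb I\{g_j\ge f\}\Big].$$

If $g_j\ge f$, the bracket equals $2\delta g_j-g_j^2-m^2\le\delta^2$. Otherwise it is at most $2\delta f$. Bounding every bracket by $\max(\delta^2,2\delta f)$ gives

$$Q\le\max\{0,\ (d-3)f\delta-(d-2)\delta^2\}.$$

This is zero for $d\le3$. For $d\ge4$ it is at most $(d-3)^2f^2/\{4(d-2)\}\le c_df^2$. The claim (2.2) is proved.

**Step 2: the form of the limit points.** We enclose the randomly distorted integrand between deterministic ones. This device is familiar from the analysis of the empirical spectral measure in Einmahl et al. (2001).

Let $\mathcal B$ be the space of $d$-tuples $w$ of real functions on $[0,\infty)$ with

$$|w|:=\max_j\sup_s\frac{|w_j(s)|}{1+s}<\infty.$$

Let $\mathcal C_0$ consist of the tuples of $C^1$ functions with compact support in $(0,\infty)$. Its closure $\mathcal C$ is the separable space of continuous $w$ with $w_j(0)=0$ and $w_j(s)=o(s)$ as $s\to\infty$. In particular $W=(W_1,\dots,W_d)\in\mathcal C$ almost surely.

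Put $\varepsilon=k^{-1/2}$. Let $W_{nj}(s)=\mathbb B_n(\mathbb I\{u_j\le s\})$ for $s\le n/k$, and $W_{nj}(s)=0$ otherwise. Then, almost surely,

$$\hat\mu_nf=\tilde\mu_n\{f\circ(\mathrm{id}+\varepsilon W_n)\}.$$

Here and below, maps act coordinatewise and fix $\infty$. We first check that

$$(\mathbb B_n(f),\mathbb B_n(h),W_n)\rightsquigarrow(\mathbb B(f),\mathbb B(h),W)\quad\text{in }\mathbb R^2\times\mathcal B.\tag{2.4}$$

The lower semicontinuous envelope $f_*$ of $f$ satisfies $f_*(u)\ge f(\lambda u)$ for $u\in E_0$ and $\lambda>1$. Since $\mu f(\lambda\,\cdot)=\mu f/\lambda$, we have $\mu f_*=\mu f$. So there are continuous functions $0\le f_0\le f$ with $\mu(f-f_0)$ arbitrarily small, and $\mu_{n/k}(f-f_0)\to\mu(f-f_0)$ by (1.1) and (2.1). The same applies to $h$ and to $\mathbb I\{u_j\le s\}$. Hence the $\mu_{n/k}$-integral of the product of any two of these functions converges to its $\mu$-integral. Lindeberg's theorem gives convergence of the finite-dimensional distributions.

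Asymptotic tightness of the uniform tail empirical processes $W_{nj}$ on compact intervals is classical. Doob's inequality gives $\mathbb E\sup_{s\le y}W_{nj}(s)^2\le\text{const}\cdot y$. Summing over dyadic intervals, we obtain

$$\Pr\Big\{\sup_{s\ge M}\frac{|W_{nj}(s)|}{1+s}>\eta\Big\}\le\frac{\text{const}}{\eta^2M},$$

and (2.4) follows.

Next let $\sigma_\delta(s)=\{s+\delta(1+s)\}_+$. For $0<\delta\le1/2$, the bound $Z_j\le d$ gives $\sigma_\delta(r/Z)\le\{(1+\delta)r+\delta d\}/Z$. It also gives $\sigma_{-\delta}(r/Z)\ge\{(1-\delta)r-\delta d\}/Z$ whenever the numerator is positive. By (1.2), every $a\in\mathcal M$ thus satisfies

$$\mu(a\circ\sigma_{-\delta})-\mu(a\circ\sigma_\delta)\le\frac{\mu a+\delta d\|a\|_\infty}{1-\delta}-\frac{\mu a-\delta d\|a\|_\infty}{1+\delta}\le3\delta(\mu a+d\|a\|_\infty).\tag{2.5}$$

Fix $w\in\mathcal C_0$ and $\eta>0$. For large $n$, the coordinates of $\varphi=\mathrm{id}+\varepsilon w$ vanish at zero and have derivative at least $1/2$. Put $f^\pm=f\circ\varphi\circ\sigma_{\mp2\varepsilon\eta}$. Then

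$$f^-\le f\circ(\mathrm{id}+\varepsilon v)\le f^+\quad\text{whenever }|v-w|\le\eta\text{ and }\mathrm{id}+\varepsilon v\ge0.\tag{2.6}$$

The function $f\circ\varphi\in\mathcal M$ vanishes on $(2T,\infty]^d$. By (2.5), $\mu(f^+-f^-)\le K\varepsilon\eta$ with $K=6d(2T+1)\|f\|_\infty$. Consequently the functionals

$$D_n(w)=\varepsilon^{-1}\big[\mu\{f\circ(\mathrm{id}+\varepsilon w)\}-\mu f\big],\qquad w\in\mathcal C_0,$$

satisfy $D_n(0)=0$ and $\limsup_n|D_n(w)-D_n(v)|\le K|w-v|$. By a diagonal argument, every subsequence has a further subsequence along which $D_n$ converges pointwise on $\mathcal C_0$ to a $K$-Lipschitz functional $D_f$. We work along this subsequence and extend $D_f$ to a $K$-Lipschitz functional on $\mathcal B$.

For a constant $c$ depending on $w$ and $\eta$, the functions $f$ and $f^\pm$ lie between $f\circ\sigma_{c\varepsilon}$ and $f\circ\sigma_{-c\varepsilon}$. All these distortions belong to $\Phi$ for large $n$. By (2.1) and (2.5), the mean and the variance of $\mathbb B_n(f^\pm-f)$ tend to zero. On the event $\{|W_n-w|<\eta\}$, (2.6) therefore gives

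$$|\mathbb G_n(f)-\mathbb B_n(f)-D_f(W_n)|\le2K\eta+o_P(1).$$

By (2.4), a finite union of such events has probability at least $1-\eta$ for large $n$. As $\eta$ is arbitrary,

$$\mathbb G_n(f)=\mathbb B_n(f)+D_f(W_n)+o_P(1).$$

The same argument applies to $h$. This proves tightness, and shows that every limit point is distributed as

$$(\mathbb G(f),\mathbb G(h))=\big(\mathbb B(f)+D_f(W),\ \mathbb B(h)+D_h(W)\big).\tag{2.7}$$

It is square integrable because $\mathbb E|W|^2<\infty$.

**Step 3: the increments of $D_f$.** For $t>0$ and $z\in[0,\infty)^d\setminus\{0\}$ let

$$\rho_t(z)=\sup\{r>0:f(r/z)>t\}.$$

This function is non-decreasing and homogeneous of degree one in $z$. It is at most $T\max_jz_j$ and vanishes for $t\ge\|f\|_\infty$. By (1.2), $\mu f=\mathbb E\int_0^\infty\rho_t(Z)\,dt$. For $w\in\mathcal C$ put

$$L_jw(t,z)=z_j\,w_j\big(\rho_t(z)/z_j\big),$$

with value zero if $z_j=0$. Then $|L_jw|\le|w|\{z_j+\rho_t(z)\}$, and $L_jw$ vanishes where $\rho_t(z)=0$.

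Let $w\in\mathcal C_0$, and define $\rho_t^w$ like $\rho_t$ with $f\circ(\mathrm{id}+\varepsilon w)$ in place of $f$. Since $w_j(s)/s$ is bounded, $\rho^w_t(z)=\rho_t(z)\{1+O(\varepsilon)\}$ uniformly in $(t,z)$. Fix $(t,z)$ with $\rho=\rho_t(z)>0$, and set $z_j^w=z_j/(1+\varepsilon L_jw/\rho)$. Since $w_j(s)/s$ is continuous,

$$(\mathrm{id}+\varepsilon w)(r/z)=\{1+o(\varepsilon)\}\,r/z^w$$

in each coordinate, uniformly for $r$ in any $O(\varepsilon)$-neighbourhood of $\rho$. Both $\rho_t^w(z)$ and $\rho_t(z^w)$ lie in such a neighbourhood. Monotonicity of $f$ therefore gives

$$\rho_t^w(z)=\rho_t(z^w)+o(\varepsilon).\tag{2.8}$$

For $v\in\mathcal C_0$ we have $z^{w+v}\le\{1-\varepsilon\min_jL_jv/\rho+O(\varepsilon^2)\}z^w$. By (2.8), and by monotonicity and homogeneity of $\rho_t$,

$$\limsup_n\varepsilon^{-1}\{\rho_t^{w+v}(z)-\rho_t^w(z)\}\le-\min_jL_jv(t,z).$$

This also holds if $\rho_t(z)=0$. The quotients are dominated by a multiple of $\rho_t(z)$, so Fatou's lemma yields

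$$D_f(w+v)-D_f(w)\le-\mathbb E\int_0^\infty\min_jL_jv(t,Z)\,dt.\tag{2.9}$$

By continuity, (2.9) holds for all $w,v\in\mathcal C$.

For $a\in L^2(\mu)$ define

$$(Ja)_j(s)=\langle a,\mathbb I\{u_j\le s\}\rangle=\int_0^sP_ja(y)\,dy.$$

Then $Ja\in\mathcal C$ and $|Ja|\le\|a\|$. Every point of $E_0$ is uniquely of the form $r/z$ with $r>0$ and $\sum_jz_j=d$. Any Borel weights $\alpha_j(t,z)\ge0$ with $\sum_j\alpha_j=1$ thus define a splitting

$$f_j(r/z)=\int_0^\infty\alpha_j(t,z)\,\mathbb I\{f(r/z)>t\}\,dt.$$

By (1.2) and Fubini's theorem,

$$\langle P_jf_j,a\rangle=\langle f_j,P_ja\rangle=\mathbb E\int_0^\infty\alpha_j(t,Z)\,L_j(Ja)(t,Z)\,dt.\tag{2.10}$$

Given $a$, let the weights select the first index at which $L_j(Ja)$ is minimal. Then (2.9) and (2.10) show that $\Psi_f(a):=\langle f,a\rangle+D_f(Ja)$ satisfies

$$\Psi_f(b+a)-\Psi_f(b)\le\sup_{\psi\in\mathcal K(f)}\langle\psi,a\rangle\qquad\text{for all }a,b\in L^2(\mu).\tag{2.11}$$

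**Step 4: proof of a) and b).** Let $(e_i)$ be an orthonormal basis of $L^2(\mu)$, and let $\Pi_N$ be the projection onto the span of $e_1,\dots,e_N$. Identify this span with $\mathbb R^N$. Then $\xi_N=\sum_{i\le N}\mathbb B(e_i)e_i$ is a standard normal vector, and $J\xi_N=\mathbb E[W\mid\xi_N]$. By the martingale convergence theorem in the separable Banach space $\mathcal C$, we have $\mathbb E|J\xi_N-W|^2\to0$. Hence $\Psi_f(\xi_N)\to\mathbb G(f)$ in mean square, with $\mathbb G(f)$ as in (2.7). The same holds for $h$.

The restrictions $F$ and $H$ of $\Psi_f$ and $\Psi_h$ to $\mathbb R^N$ are Lipschitz. By (2.11) and the separation theorem, $\nabla F$ belongs to the closure of the convex set $\Pi_N\mathcal K(f)$ wherever it exists. Similarly, $\nabla H$ belongs to the closure of $\Pi_N\mathcal K(h)$. We use the Gaussian covariance identity

$$\operatorname{Cov}\{F(\xi),H(\xi)\}=\int_0^1\mathbb E\big\langle\nabla F(\xi),\nabla H(\tau\xi+\sqrt{1-\tau^2}\,\xi')\big\rangle\,d\tau,$$

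where $\xi$ and $\xi'$ are independent standard normal vectors. It holds for smooth functions with bounded gradients, see Bobkov et al. (2001), and extends to Lipschitz functions by mollification. It gives

$$\operatorname{Cov}\{\Psi_f(\xi_N),\Psi_h(\xi_N)\}\le\sup_{\psi\in\mathcal K(f),\,\chi\in\mathcal K(h)}\langle\Pi_N\psi,\Pi_N\chi\rangle.$$

The projections $\Pi_N$ converge to the identity uniformly on relatively compact sets. Therefore

$$\operatorname{Cov}\{\mathbb G(f),\mathbb G(h)\}\le\sup_{\psi\in\mathcal K(f),\,\chi\in\mathcal K(h)}\langle\psi,\chi\rangle.$$

Now a) follows from (2.2). So does b), on taking $h=f$ and using the Cauchy–Schwarz inequality.

We record when the limit is explicit. Call $f$ *regular* if, for almost every $t$, the function $\rho_t$ is almost surely differentiable at $Z$ with respect to those coordinates in which $Z$ is positive. Where $\rho_t>0$, put $\alpha_j=z_j\,\partial_j\rho_t(z)/\rho_t(z)$, with $\alpha_j=0$ if $z_j=0$. These weights are non-negative and sum to one by Euler's identity. By (2.8) and dominated convergence, $D_n(w)\to-\sum_j\mathbb E\int\alpha_jL_jw\,dt$ along the full sequence. By (2.10), $\Psi_f$ is then linear, and

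$$\mathbb G(f)=\mathbb B\Big(f-\sum_jP_jf_j\Big)\tag{2.12}$$

for the splitting with these weights. This holds jointly for finitely many regular functions.

For $f=\mathbb I_{[0,x]}$ with $x\in(0,\infty)^d$, we have $\rho_t(z)=\min_jx_jz_j$ for $t<1$. Regularity means that, almost surely on $\{\min_jZ_j>0\}$, this minimum is attained at a single index. Comparing one-sided derivatives shows that this is equivalent to the existence of all $\dot\Lambda_j(x)$. In that case

$$\dot\Lambda_j(x)=\mathbb E\big[Z_j\,\mathbb I\{x_jZ_j<x_lZ_l\text{ for all }l\ne j\}\big],\qquad P_jf_j=\dot\Lambda_j(x)\,\mathbb I\{u_j\le x_j\},$$

and (2.12) reduces to (1.3).

**Step 5: proof of c).** Let $p=d-1$ and $a\in(0,1)$. Let $M$ be large, and put $a_M=a\{1+(p-1)/M\}$. For $i=1,\dots,p$, let $y^i$ and $x^i$ be the points of $\mathbb R^d$ whose $i$th coordinate is $1$ and whose other coordinates are $M$ and $2M$, respectively. Write $\lambda_y$ for the image of Lebesgue measure on $(0,\infty)$ under $r\mapsto ry$. The measure

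$$\mu=a\sum_{i=1}^p\lambda_{y^i}+(1-a_M)\lambda_{(1,\dots,1,\infty)}+(1-ap/M)\lambda_{(\infty,\dots,\infty,1)}$$

satisfies $\mu(u_j\le s)=s$ for all $j$, so it is an exponent measure. Take any distribution satisfying (1.1) with this limit. Let $k$ grow so slowly that (2.1) holds for the functions below.

Put $A_i=[0,x^i]$ and $H_i=\{u_i\le1\}$, so that $A_i\subset H_i$. Near $x^i$ we have $\Lambda(x)=a_Mx_i$. Hence $\mathbb G(\mathbb I_{A_i})=\mathbb B(\psi_i)$ with $\psi_i=\mathbb I_{A_i}-a_M\mathbb I_{H_i}$. For $i\ne j$,

$$\mu(A_i)=a_M,\qquad\mu(A_i\cap A_j)=\mu(A_i\cap H_j)=\frac{ap}M,\qquad\mu(H_i\cap H_j)=\frac{ap}M+1-a_M.$$

As $M\to\infty$, it follows that

$$\|\psi_i\|^2\to a(1-a),\qquad\langle\psi_i,\psi_j\rangle\to a^2(1-a),\qquad\langle\mathbb I_{A_i},\mathbb I_{A_j}\rangle\to0.$$

For $d\ge3$ there are two distinct indices $i,j\le p$, and the last assertion of c) follows.

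For $f=\sum_i\mathbb I_{A_i}$ and any $d\ge2$, linearity of the estimators gives

$$\frac{\operatorname{Var}\mathbb G(f)}{\operatorname{Var}\mathbb B(f)}\to\frac{pa(1-a)+p(p-1)a^2(1-a)}{pa}=(1-a)\{1+(d-2)a\}.$$

The right-hand side tends to $1$ as $a\to0$. For $d\ge4$ it equals $c_d$ at $a=(d-3)/\{2(d-2)\}$.

Finally, let $A=\bigcup_iA_i$. For $\mathbb I_A$ we have $\rho_t(z)=\max_i\min_jx^i_jz_j$ for $t<1$. This equals $z_i$ near $1/y^i$ and vanishes if a coordinate of $z$ is zero. So $\mathbb I_A$ is regular, and (2.12) gives $\mathbb G(\mathbb I_A)=\mathbb B(\mathbb I_A-a\sum_i\mathbb I_{H_i})$. Since $\|\mathbb I_A-f\|\to0$ and $a_M\to a$, the variance ratio for $\mathbb I_A$ has the same limit as that for $f$. $\square$

**Remark 2.2.**

a) The theorem of Bücher (2014) is the special case of Theorem 2.1 a) in which $f$ and $h$ are indicators of rectangles and $\Lambda$ has continuous partial derivatives.

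b) For regular $f$ both limits are centered Gaussian, so the theorem also compares asymptotic mean squared errors. Being monotone and homogeneous, $\rho_t$ is locally Lipschitz on each open face of the orthant. By Rademacher's theorem, every $f\in\mathcal M$ is therefore regular if $\mu$ has a Lebesgue density on each face $\{u:u_j<\infty\text{ exactly for }j\in I\}$. Without regularity the limit may have a non-zero mean, about which the theorem makes no claim. For instance, $\Lambda(x)=(x_1\wedge x_2)/2$ and $f=\mathbb I_{[0,1]^2}$ give $\mathbb G(f)=\mathbb B(f)-\{W_1(1)\vee W_2(1)\}/2$.

c) For a finite measure $\nu$ with bounded support, $\int\Lambda\,d\nu=\mu f$ with $f(u)=\nu\{x:x\ge u\}\in\mathcal M$. Genest and Segers (2010) and Bücher (2014) compare estimators of such increasing functionals in the bivariate case. By Theorem 2.1, the comparison for tail copulas remains valid for $d=3$ and fails for $d\ge4$.

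These failures are not caused by a lack of smoothness. In Step 5, multiply the coordinates of $Z$ by independent uniform variables on $[1-\eta,1+\eta]$. The new tail copula has continuous partial derivatives on $(0,\infty)^d$, and the covariances at $x^1,\dots,x^p$ converge to the original ones as $\eta\to0$.

d) A single rectangle is better behaved. Let $\Lambda$ be differentiable at $x\in(0,\infty)^d$. Using $\mu(u_i\le x_i,u_j\le x_j)\le x_i$ and Euler's identity $\sum_ix_i\dot\Lambda_i(x)=\Lambda(x)$ in (1.3), we obtain in every dimension

$$\operatorname{Var}\mathbb G(\mathbb I_{[0,x]})\le\Lambda(x)\Big\{1-\sum_j\dot\Lambda_j(x)\Big\}\le\operatorname{Var}\mathbb B(\mathbb I_{[0,x]}).$$

e) Monotonicity cannot be dropped, even for $d=2$. Let $\Lambda(x)=(x_1\wedge x_2)/2$ and $f=\mathbb I_{[0,1]\times[0,2]}-\mathbb I_{[0,2]\times[0,1]}$. Then $\mathbb B(f)=0$, whereas $\mathbb G(f)=\{W_2(1)-W_1(1)\}/2$ has variance $1/4$.

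**Example 2.3.** The bivariate Clayton copula with parameter $1$ has tail copula $\Lambda(x,y)=xy/(x+y)$. This corresponds to $Z=(2-2\omega,2\omega)$ with $\omega$ uniform on $[0,1]$. On $[0,t]^2$, the density $2xy/(x+y-xy/t)^3$ of $\mu_t$ dominates the density $2xy/(x+y)^3$ of $\mu$. For $t\ge T$, both measures give mass $T$ to the strip $\{u_j\le T\}$, so the $L^1$-distance of the densities on this strip is $2T^2/(T+t)$. Hence (2.1) holds for every $f\in\mathcal M$ if $k=o(n^{2/3})$.

Let $f$ be the indicator of the triangle $\{u_1+u_2\le1\}$, which is not a mixture of rectangles. For $t<1$ we have $\rho_t(Z)=2\omega(1-\omega)$ and $\alpha_1=\omega$. For $0<s\le1$,

$$g_j(s)=P_jf_j(s)=\int_s^12y(1-y)\,dy,\qquad P_jf(s)=(1-s)^2,$$

and both functions vanish for $s>1$. Elementary integration gives $\langle f,g_j\rangle=4/45$, $\|g_j\|^2=13/315$ and

$$\langle g_1,g_2\rangle=4\int_0^1\!\!\int_0^1x(1-x)\,y(1-y)\,\Lambda(x,y)\,dx\,dy=\frac{16}{35}\log2-\frac{92}{315}.$$

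By (2.12),

$$\operatorname{Var}\mathbb B(f)=\frac13,\qquad\operatorname{Var}\mathbb G(f)=\frac{32}{35}\log2-\frac{11}{21}\approx0.110.$$

For this failure set, ranks remove about two thirds of the asymptotic variance.
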